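\documentclass[sigconf,nonacm]{acmart}

\usepackage{booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\Expo}{\operatorname{Exponential}}
\newcommand{\bigO}{\mathcal{O}}
\SetKw{Break}{break}
\SetKwProg{Fn}{function}{}{}
\SetArgSty{textnormal}

\begin{document}
\sloppy

\title{KeyMinHash -- A Short Proof of Fast Minwise Hashing for Weighted Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ertl's BagMinHash showed that $m$ independent minwise hash values of a
weighted set with $n$ elements can be computed without paying for all
$mn$ pairs. It and its successors search a Poisson process through a
tree or a tiling. We prove the result without such a search. The random
data of each element is sorted by a key that does not depend on the
weight, and only a prefix is generated. For the BagMinHash signature
with $L$ weight levels, the key is immediate and the expected time is
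$\bigO(n+Lm\log(Lm))$. A second key gives $\bigO(n+m\log^2 m)$ for
arbitrary real weights, regardless of their range.
\end{abstract}

\maketitle

\section{Introduction}
Large collections are often compared through short signatures of their
objects. We consider objects that are bags, given by a weight function
$w:D\to[0,\infty)$ on some universe $D$ with finitely many nonzero
values. The Jaccard similarity of two nonempty bags $A$ and $B$ is
\begin{equation*}
J=\frac{\sum_{d\in D}\min(w_A(d),w_B(d))}{\sum_{d\in D}\max(w_A(d),w_B(d))}.
\end{equation*}
A minwise hashing scheme assigns to each bag a signature
$(h_1,\ldots,h_m)$ such that, for any $A$ and $B$,
\begin{equation}
\label{equ:signature}
\begin{gathered}
\Prob(h_{Ai}=h_{Bi})=J\quad\text{for all } i,\\
\text{the $m$ pairs $(h_{Ai},h_{Bi})$ are independent.}
\end{gathered}
\end{equation}
The fraction of agreeing components then estimates $J$ without bias and
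with variance $J(1-J)/m$. Throughout, $n$ is the number of elements of
positive weight and $W$ is their total weight. We assume $m\geq2$,
since surplus components can be dropped.

\subsection{Weighted Minwise Hashing}
Broder's scheme \cite{Broder1997} achieves \eqref{equ:signature} for
ordinary sets in time $\bigO(mn)$. Consistent weighted sampling
\cite{Manasse2010} and Ioffe's improvement ICWS \cite{Ioffe2010} do so
for real weights at the same cost. Ioffe also showed how statistics of
the data can be used to avoid much of this work in practice.

Ertl \cite{Ertl2018} removed the product $mn$. He fixes a set
$V=\{0=v_0<v_1<\dots<v_L\}$, rounds all weights down to $V$, and
obtains \eqref{equ:signature} for the rounded bags in time
\begin{equation}
\label{equ:ertl}
\bigO\bigl(\varphi(m,L)+n\log L\log\log L\bigr),
\end{equation}
where $\varphi$ is an unspecified function that does not depend on $n$.
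For ordinary sets ($L=1$) in random order, his bound is
$\bigO(n+m\log^2m)$. His algorithm BagMinHash splits Poisson processes
along a binary tree over $V$, schedules the pieces with a heap, and
tracks a stop limit in a second tree.

The simplest analysis of a comparable algorithm that we know is that of
Christiani's DartMinHash \cite{Christiani2020}, which takes expected
time $\bigO(m\log m+n\log(W+1/W))$ for real weights. It tiles a planar
Poisson process on two doubling scales, subdivides the tiles into
cells, and counts the visited cells in four cases. Because of the
dependence on $W$, it does not imply \eqref{equ:ertl} for every $V$.
The software TreeMinHash \cite{ErtlTree} combines ideas of both
algorithms and reports $\bigO(n+m\log m)$ for floating-point weights.
We are not aware of a published analysis of it.

\subsection{Result}
We prove the following in the model of Section~\ref{sec:random}.

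\begin{theorem}
\label{thm:main}
Signatures satisfying \eqref{equ:signature} can be computed, for every
input and every order of its elements, in expected time
\begin{enumerate}
\item[(a)] $\bigO(n+Lm\log(Lm))$ if all weights belong to $V$;
\item[(b)] $\bigO(n+m\log^2m)$ if the weights are arbitrary
nonnegative reals.
\end{enumerate}
\end{theorem}

Rounding to $V$ costs at most one binary search per element. Hence
either part alone gives \eqref{equ:ertl}, as well as Ertl's bound for
ordinary sets. Part (a) has the shorter proof and concerns the
BagMinHash signature itself, but its $\varphi$ is too large for a fine
discretization. Part (b) shows that no dependence on $L$ is needed at
all.

\subsection{Related Techniques}
Generating the hash values of an element in ascending order until they
exceed a limit is the starting point of \cite{Ertl2018}, which follows
work on ordinary sets such as \cite{Dahlgaard2017}. ProbMinHash
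\cite{Ertl2020} and FastGM \cite{Zhang2023} do this with order
statistics and a Fisher--Yates shuffle, and we use the same loop. They
treat a different measure, the probability Jaccard similarity, for
which the order of an element's hash values does not depend on its
weight. Deriving the limit from $W$ is taken from
\cite{Christiani2020,ErtlTree}. The random functions in
Sections~\ref{sec:discrete} and~\ref{sec:real} are those of Ertl and
Ioffe, respectively, and we prove what we need about them. The shifted
grid argument for the latter is in the spirit of Wilson's layered
multishift coupler \cite{Wilson2000}.

Our contribution is to sort by a weight-independent \emph{lower bound}
instead of by the hash values, and to find such bounds for these two
functions.

\section{Preliminaries}
The hash values needed for $J$ change their order when the weight
changes. This is why earlier algorithms have to search for the small
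ones. For early stopping, however, it is enough to have one fixed list
per element in which all small values occur near the front. We first
recall how such a list is generated.

\subsection{Random Numbers}
\label{sec:random}
As in \cite{Ertl2018}, we assume an ideal pseudorandom number generator
(PRNG). Each seed determines a sequence of independent uniform numbers
in $(0,1)$, and different seeds give independent sequences. Drawing a
number, real arithmetic, rounding to an integer, $\exp$, and $\ln$ take
constant time. The letter $\xi$ always denotes a fresh uniform number.

We use the standard \emph{exponential race} \cite{Mitzenmacher2005}.
The minimum of independent exponential variables with rates
$\lambda_1,\ldots,\lambda_k$ is exponential with rate
$\lambda=\sum_j\lambda_j$. It is attained at a unique index, which is
independent of the minimum and equals $j$ with probability
$\lambda_j/\lambda$.

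\subsection{Sorted Sampling}
\label{sec:sorted}
Independent uniform numbers $p_1,\ldots,p_N$ can be revealed in
ascending order, in constant time each \cite{Devroye1986}. Suppose
$j-1$ of them have been revealed and the last was $p$, with $p=0$
initially. The others are independent and uniform on $(p,1)$, so their
minimum is distributed as $1-(1-p)\xi^{1/(N-j+1)}$. Its index is
uniform among the unused indices and is drawn by one swap of a
Fisher--Yates shuffle. Undoing the swaps afterwards restores the index
array, so that array needs to be initialized only once.

\section{KeyMinHash Algorithm}
Call a random nonincreasing function $x$ of the weight
\emph{consistent} if $x(0)=\infty$ and, for all admissible weights
$w'\leq w$ with $w>0$,
\begin{equation}
\label{equ:consistent}
x(w)\sim\Expo(w),\quad
\Prob\bigl(x(w')=x(w)\mid x(w)\bigr)=\frac{w'}{w}.
\end{equation}
Given independent consistent functions $x_{di}$, shared by all bags,
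define
\begin{equation}
\label{equ:def}
h_i:=\min_{d\in D}x_{di}(w(d)).
\end{equation}
Different components use different functions and are therefore
independent. Each $h_i$ is exponential with rate $W$.

For the collision probability, fix $i$ and put $w=\max(w_A,w_B)$ and
$w'=\min(w_A,w_B)$. By monotonicity,
$\min(h_{Ai},h_{Bi})=\min_d x_{di}(w(d))$. Element $d$ wins this race
with probability $w(d)/\sum_{d'}w(d')$. All other elements then have
larger values in both bags, so $h_{Ai}=h_{Bi}$ holds exactly if the
winner satisfies $x_{di}(w'(d))=x_{di}(w(d))$. Given all values in the
race, this has probability $w'(d)/w(d)$ by \eqref{equ:consistent}.
Thus
\begin{equation*}
\Prob(h_{Ai}=h_{Bi})
=\sum_{d:\,w(d)>0}\frac{w(d)}{\sum_{d'}w(d')}\cdot\frac{w'(d)}{w(d)}=J,
\end{equation*}
which proves \eqref{equ:signature}. It remains to evaluate
\eqref{equ:def} quickly.

\subsection{In-Order Key Generation}
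\label{sec:scan}
Suppose that the $m$ functions of an element are built from $N\geq m$
independent, identically distributed \emph{records}. Record $r$ belongs
to a fixed component $i(r)$ and proposes a value $c_r(w)$ for each
weight $w>0$. The value $x_{di}(w)$ is the smallest proposal made for
component $i$ by a record of $d$. Suppose further that each record has
a \emph{key} $s_r$, not depending on $w$, whose continuous distribution
function $G$ satisfies, for some $\gamma\geq1$ and all $w,\sigma>0$,
\begin{equation}
\label{equ:key}
c_r(w)\geq\frac{s_r}{w}
\qquad\text{and}\qquad
G(\sigma)\leq\frac1N+\gamma\sigma.
\end{equation}
The numbers $p_r=G(s_r)$ are uniform, so Section~\ref{sec:sorted} lists
the records in order of their keys. We require that evaluating $G$ and
$c_r$ takes constant time. Drawing a record given $p_r$ must take
constant expected time, also when conditioned on the outcome.

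\begin{algorithm}[t]
\DontPrintSemicolon
\caption{KeyMinHash.}
\label{alg:main}
\KwIn{$w$}
\KwOut{$h_1,\ldots,h_m$}
$t\gets\ln(mN)/W$\;
\textsc{Scan}$(t)$\;
\lIf{$\max_i h_i>t$}{\textsc{Scan}$(\infty)$}
\BlankLine
\Fn{\textsc{Scan}$(t)$}{
  $(h_1,\ldots,h_m)\gets(\infty,\ldots,\infty)$\;
  \ForAll{$d\in D$ with $w(d)>0$}{
    seed the PRNG with $d$ and set $p\gets0$\;
    \For{$j\gets1$ \KwTo $N$}{
      $p\gets1-(1-p)\,\xi^{1/(N-j+1)}$\;
      \lIf{$p>G(t\,w(d))$}{\Break}
      $r\gets$ next index of the shuffle\;
      draw record $r$ given $p_r=p$\;
      $h_{i(r)}\gets\min(h_{i(r)},c_r(w(d)))$\;
    }
    undo the swaps of the shuffle\;
  }
}
\end{algorithm}

\begin{lemma}
\label{lem:scan}
Algorithm~\ref{alg:main} computes \eqref{equ:def} in expected time
$\bigO(n+\gamma N\log N)$.
\end{lemma}

\begin{proof}
The weight and the limit $t$ only decide where the inner loop ends.
Every scan of $d$, in any bag, therefore sees a prefix of the same list
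of records. A skipped record has $s_r>t\,w(d)$ and so proposes a value
above $t$. Hence \textsc{Scan}$(t)$ finds each component of
\eqref{equ:def} that is at most $t$, and returns a value above $t$ for
each other component. As \textsc{Scan}$(\infty)$ skips nothing, the
output is correct.

The expected number of records drawn in the first scan is
\begin{equation*}
\sum_{d:\,w(d)>0}N\,G(t\,w(d))\leq n+\gamma NtW=n+\gamma N\ln(mN).
\end{equation*}
The second scan draws $nN$ records, but takes place with probability at
most $me^{-tW}=1/N$. All remaining work is $\bigO(n+N)$, and $m\leq N$.
\end{proof}

\subsection{Discrete Weights}
\label{sec:discrete}
Take $N=Lm$ records, one for each level $l$ and component $i$. Record
$(l,i)$ is just a key $s_{li}\sim\Expo(1)$, drawn as $-\ln(1-p)$. It
proposes $s_{li}/(v_l-v_{l-1})$ if $v_l\leq w$, and $\infty$ otherwise.
This gives the function from \cite{Ertl2018},
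\begin{equation*}
x(v_k)=\min_{1\leq l\leq k}\frac{s_{li}}{v_l-v_{l-1}}.
\end{equation*}
The rates in this race add up to $v_k$. For $j\leq k$ we have
$x(v_j)=x(v_k)$ exactly if the winning level is at most $j$. That event
has probability $v_j/v_k$ and is independent of $x(v_k)$, so $x$ is
consistent.

A finite proposal is at least $s_{li}/w$, because
$v_l-v_{l-1}\leq v_l\leq w$. Moreover,
$G(\sigma)=1-e^{-\sigma}\leq\sigma$. Thus \eqref{equ:key} holds with
$\gamma=1$, and Lemma~\ref{lem:scan} gives
Theorem~\ref{thm:main}(a). This already proves
\eqref{equ:ertl}.

\subsection{Real Weights}
\label{sec:real}
To eliminate $L$, we take $N=m$ records, one per component. A record
consists of independent variables $u\sim\operatorname{Uniform}(0,1)$
and $y,z\sim\Expo(1)$. Put
\begin{equation*}
a=uy,\qquad b=y+z,\qquad\rho=b/a.
\end{equation*}
The record proposes the smallest point of the grid
$\{y\rho^k:k\in\mathbb{Z}\}$ that is at least $a/w$, namely
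\begin{equation*}
x(w)=y\,\rho^{\lceil\log_\rho(u/w)\rceil}.
\end{equation*}
This is the ICWS hash value in different coordinates; Ioffe's two gamma
variables are $\ln\rho$ and $b$.

The function $x$ is clearly nonincreasing. To check
\eqref{equ:consistent}, note that $(a,y,b)$ has density $e^{-b}/y$ on
$0<a<y<b$. Given $a$ and $b$, the variable $\ln y$ is therefore uniform
on $[\ln a,\ln b)$. Now $\ln(w\,x(w))$ is $\ln y+\ln w$ reduced into
this interval modulo its length $\ln\rho$. A cyclic shift preserves the
uniform distribution, so
\begin{equation*}
\bigl(a,\;w\,x(w)\bigr)\quad\text{is distributed as}\quad(uy,\;y).
\end{equation*}
Hence $x(w)\sim\Expo(w)$, and $a/(w\,x(w))$ is uniform and independent
of $x(w)$. For $0<w'\leq w$, we have $x(w')=x(w)$ exactly if
$x(w)\geq a/w'$, that is, if $a/(w\,x(w))\leq w'/w$. This proves
consistency.

As key we choose $s=uf$ with $f=1-e^{-y}$. Since $f\leq y$, we have
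$x(w)\geq a/w\geq s/w$. Since $u$ and $f$ are independent and uniform,
\begin{equation*}
G(\sigma)=\int_0^1\min(1,\sigma/u)\,du\leq\frac1m+\sigma\ln m,
\end{equation*}
where we have split the integral at $u=1/m$. So \eqref{equ:key} holds
with $\gamma=1+\ln m$. Explicitly, $G(\sigma)=\sigma(1-\ln\sigma)$ for
$\sigma\leq1$, and $G(\sigma)=1$ beyond.

A record is easily drawn given $s=G^{-1}(p)$. The variables $-\ln u$
and $-\ln f$ are independent standard exponentials, so given their sum
$-\ln s$, the first is uniform on $(0,-\ln s)$. We therefore set
$u=s^\xi$ and $y=-\ln(1-s/u)$, and draw $z$ afresh.
Lemma~\ref{lem:scan} now gives Theorem~\ref{thm:main}(b), provided that
$G^{-1}$ can be evaluated in constant time.

This proviso can be removed, because it suffices to locate
$g_0=-\ln G^{-1}(p)$ between two integers. With $q=-\ln p$ we have
$q=g_0-\ln(1+g_0)$, so $(1+g_0)/2\leq1+q\leq1+g_0$ and
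\begin{equation*}
g_0-q-\ln(1+q)=\ln\frac{1+g_0}{1+q}\in[0,\ln2].
\end{equation*}
This leaves two candidates for $k=\lfloor g_0\rfloor$. One comparison
decides between them, since $g_0\geq k$ is equivalent to
$p\leq G(e^{-k})$. The density of $g_0$ is $ge^{-g}$, and we resample
from it within $[k,k+1)$: draw $g=k+\xi$ and accept with probability
$ge^{k-g}/(k+1)$, repeating until success. Each trial succeeds with
probability at least $1/(2e)$, and given $p$, the number of trials is
independent of the accepted value. Then $s=e^{-g}$ has the correct
distribution, and we complete the record from $s$ as before. As
$s\geq G^{-1}(p)/e$, the number $G^{-1}(p)/e$ is a valid key, which
never has to be computed. Its distribution function is $G(e\sigma)$, so
only $\gamma$ grows, by the factor $e$. This completes the proof of
Theorem~\ref{thm:main}.

\subsection{Single Pass}
BagMinHash does not need to know $W$ in advance. Although this is not
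part of Theorem~\ref{thm:main}, our scan can do the same. Start with
$t=\infty$ and reset $t\gets\max_ih_i$ after $1,2,4,\ldots$ elements. A
skipped proposal exceeds all current components, so one pass yields
\eqref{equ:def} exactly.

For the running time we assume a uniformly random order, as Ertl does.
Let $k$ be a power of two and $W_k$ the total weight of the first $k$
elements. Given the order, the limit faced by an element of weight $w$
at a position in $(k,2k]$ has mean $H_m/W_k$, where
$H_m=\sum_{j\leq m}1/j$, and is independent of that element's records.
With $C=\gamma NH_m\geq N$, the expected number of records drawn for
this element is at most
\begin{equation*}
\min\Bigl(N,\;1+\frac{Cw}{W_k}\Bigr)\leq1+\frac{2Cw}{W_k+w}.
\end{equation*}
By symmetry, $w/(W_k+w)$ has mean $1/(k+1)$ over the order. Each
doubling thus costs $\bigO(C)$ in addition to a constant per element.
Since $C\ln n\leq n+C\ln C$, the total is $\bigO(n+C\log C)$. This is
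$\bigO(n+m\log^2m)$ for ordinary sets, matching Ertl's bound, and
$\bigO(n+m\log^3m)$ for real weights.

\section{Comparison}
Table~\ref{tbl:compare} collects the bounds. Apart from the signature,
Algorithm~\ref{alg:main} stores only the index array and its pending
swaps, so it needs $\bigO(N)$ working space. In case (b) this is
$\bigO(m)$. For $W=\Theta(1)$, DartMinHash has the better dependence on
$m$ by one logarithm. Our bound, on the other hand, is unaffected by
the scale of the weights. All statements here are asymptotic and assume
exact arithmetic. We have not run experiments.

\begin{table}[t]
\caption{Expected time for $m$ independent components.}
\label{tbl:compare}
\small
\begin{tabular}{lll}
\toprule
method & weights & time\\
\midrule
ICWS \cite{Ioffe2010} & real & $\bigO(mn)$\\
BagMinHash \cite{Ertl2018} & in $V$ & $\bigO(\varphi(m,L)+n\log L\log\log L)$\\
DartMinHash \cite{Christiani2020} & real & $\bigO(m\log m+n\log(W+1/W))$\\
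Theorem~\ref{thm:main}(a) & in $V$ & $\bigO(Lm\log(Lm)+n)$\\
Theorem~\ref{thm:main}(b) & real & $\bigO(m\log^2m+n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Fast weighted minwise hashing follows from one inequality: a hash value
is at least a fixed random key divided by the weight. Once the keys are
generated in order, the running time is given by linearity of
expectation and a union bound. No Poisson process, search tree, heap,
or tiling is involved. With Ioffe's function, the discretization of the
weights becomes unnecessary too.

\begin{thebibliography}{99}

\bibitem{Broder1997}
A.~Z. Broder. 1997. On the resemblance and containment of documents.
In \emph{Proc. Compression and Complexity of Sequences}. 21--29.

\bibitem{Christiani2020}
T. Christiani. 2020. DartMinHash: Fast sketching for weighted sets.
arXiv:2005.11547.

\bibitem{Dahlgaard2017}
S. Dahlgaard, M.~B.~T. Knudsen, and M. Thorup. 2017. Fast similarity
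sketching. In \emph{Proc. FOCS}. 663--671.

\bibitem{Devroye1986}
L. Devroye. 1986. \emph{Non-Uniform Random Variate Generation}.
Springer.

\bibitem{Ertl2018}
O. Ertl. 2018. BagMinHash -- Minwise hashing algorithm for weighted
sets. In \emph{Proc. KDD}. 1368--1377. arXiv:1802.03914.

\bibitem{Ertl2020}
O. Ertl. 2019. ProbMinHash -- A class of locality-sensitive hash
algorithms for the (probability) Jaccard similarity. arXiv:1911.00675.

\bibitem{ErtlTree}
O. Ertl. TreeMinHash. Software,
\url{https://github.com/oertl/treeminhash}.

\bibitem{Ioffe2010}
S. Ioffe. 2010. Improved consistent sampling, weighted minhash and L1
sketching. In \emph{Proc. ICDM}. 246--255.

\bibitem{Manasse2010}
M. Manasse, F. McSherry, and K. Talwar. 2010. \emph{Consistent Weighted
Sampling}. Technical report, Microsoft Research.

\bibitem{Mitzenmacher2005}
M. Mitzenmacher and E. Upfal. 2005. \emph{Probability and Computing}.
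Cambridge University Press.

\bibitem{Wilson2000}
D.~B. Wilson. 2000. Layered multishift coupling for use in perfect
sampling algorithms (with a primer on CFTP). arXiv:math/9912225.

\bibitem{Zhang2023}
Y. Zhang, P. Wang, Y. Qi, K. Cheng, J. Zhao, G. Tian, and X. Guan.
2023. Fast Gumbel-Max sketch and its applications. arXiv:2302.05176.

\end{thebibliography}

\end{document}
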